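\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\setlist[enumerate,1]{label=(\arabic*)}

\newcommand{\X}{\mathtt{X}}
\newcommand{\Y}{\mathtt{Y}}
\newcommand{\SH}{[\![\mathtt{H}]\!]}
\newcommand{\WH}{[\mathtt{H}]}
\newcommand{\WP}{\langle\mathtt{H}\rangle}
\newcommand{\ST}{[\![\mathtt{T}]\!]}
\newcommand{\WT}{[\mathtt{T}]}
\newcommand{\yd}{\mathsf{yd}}

\title{A canonical model for historical/temporal necessities\\ in branching time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Ju and Zhou proved soundness and completeness for a logic of strong/weak historical/temporal necessities over discrete rooted trees, with operators for the next and the last moment. We give a simpler proof of their theorem, for the same language, semantics, and axiomatic system. First, we check soundness, treating the two special inference rules by one construction. Second, we prove completeness by one canonical model, in place of their seven successive reductions. The main observation is that a maximal consistent set satisfies the T schema for weak historical necessity exactly when its temporal successor does. Third, we conclude that ten axiom schemas and three rules of the system can be dropped together.

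\medskip
\noindent\textbf{Keywords:} historical/temporal necessities, branching time, completeness, canonical models, expected timelines
\end{abstract}

\section{Introduction}

\subsubsection*{Our work}

In branching time, a necessity can range over the timelines through the present moment, or over timelines regardless of whether they pass through it. Ju and Zhou \cite{JZ} call the first kind \emph{historical} and the second \emph{temporal}. Each kind has a \emph{strong} form, over the timelines an agent accepts, and a \emph{weak} form, over those she expects. The main theorem of \cite{JZ} gives a sound and complete axiomatization of these four necessities, together with a next-moment operator $\X$ and a last-moment operator $\Y$, over discrete rooted trees.

The completeness proof in \cite{JZ} is the only one we know. It descends through seven sublanguages and takes about thirty lemmas. The proof given here takes five short lemmas and uses no normal forms. No result of \cite{JZ} is assumed.

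\subsubsection*{Our approach to completeness}

One rule of the system ensures that the negation of an underivable formula is consistent with a \emph{date}, a formula saying how many steps ago time began. So it is enough to consider maximal consistent sets that describe the beginning of time, and their successors.

Such a set $\Gamma$ already describes a whole timeline: what holds after $i$ steps is $\Gamma_i=\{\phi\mid\X^i\phi\in\Gamma\}$. As the $i$-th state of this timeline we take the set of \emph{moment formulas} in $\Gamma_i$. These formulas record the past, so the timelines form a tree.

It remains to select the expected timelines. Call a set \emph{expected} if it contains $\phi$ whenever it says that $\phi$ is a weak historical necessity. We show that along a timeline either every $\Gamma_i$ is expected or none is. Hence a selection made at the root is correct at every later moment.

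\subsubsection*{The structure of this paper}

Section \ref{sec:logic} recalls the logic, and Section \ref{sec:related} discusses earlier work. Section \ref{sec:ax} lists the axioms and states the theorem. Its two halves are proved in Sections \ref{sec:sound} and \ref{sec:complete}. Section \ref{sec:end} concludes.

\section{The logical theory}\label{sec:logic}

The language and the semantics are those of \cite{JZ}.

\subsection{Language}

\begin{definition}[The language $\Phi$]
With $p$ ranging over a countable set of atoms, $\Phi$ is given by
\[
\phi::=\bot\mid p\mid\neg\phi\mid(\phi\land\phi)\mid\X\phi\mid\Y\phi\mid\SH\phi\mid\WH\phi\mid\ST\phi\mid\WT\phi .
\]
\end{definition}

The letters $\mathtt H$ and $\mathtt T$ mark the historical and the temporal necessities, and double brackets mark the strong ones. Besides the usual Boolean abbreviations, we write $\Y'\phi$ for $\neg\Y\neg\phi$ and $\WP\phi$ for $\neg\WH\neg\phi$. The \textbf{dates} are $\delta_0=\Y\bot$ and $\delta_{n+1}=\Y'\delta_n$. In \cite{JZ}, $\delta_n$ is written $\Y'^n\mathtt{beg}$.

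\subsection{Models and contexts}

\begin{definition}[Models]
A \textbf{model} is a tuple $M=(W,r,<,V)$, where $<$ is a serial relation on the set $W$ of states, each state is reached from $r\in W$ by exactly one finite $<$-path, and $V$ maps atoms to subsets of $W$. A \textbf{timeline} from $z$ is an infinite sequence $\pi$ with $z=\pi[0]<\pi[1]<\cdots$.
\end{definition}

\begin{definition}[Contexts, accepted and expected timelines]
A \textbf{context} for $M$ is a tuple $C=(z,\mathbb D,\succ,\mathbb U)$. Here $z$ is a state, $\mathbb D$ is a finite family of sets of timelines from $z$, $\succ$ is a strict partial order on $\mathbb D$, and $\mathbb U$ is a set of maximal elements of $\mathbb D$.

Divide $\mathbb D$ into levels $\mathbb D_0,\dots,\mathbb D_n$ by repeatedly removing the maximal elements, and read $\bigcap\emptyset$ as the set of all timelines from $z$. The set of \textbf{accepted} timelines is $A=\bigcap\mathbb U$. The set $E$ of \textbf{expected} timelines is the last nonempty set among $\bigcap(\mathbb D_0\cup\dots\cup\mathbb D_k)$, $k=0,\dots,n$. If all these sets are empty, then $E=\emptyset$.
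\end{definition}

\subsection{Semantics}

For a set $D$ of timelines, $D_w$ denotes the set of its members in which the state $w$ occurs.

\begin{definition}[Truth and validity]\label{def:truth}
Fix $M$ and $C$. For $\pi\in A$ and an \textbf{instant} $i\in\mathbb N$, truth is defined by the classical clauses for $\bot,\neg,\land$ and by:
\[
\begin{array}{lcl}
\pi,i\Vdash p &\Leftrightarrow& \pi[i]\in V(p)\\
\pi,i\Vdash\X\phi &\Leftrightarrow& \pi,i+1\Vdash\phi\\
\pi,i\Vdash\Y\phi &\Leftrightarrow& i=0\text{ or }\pi,i-1\Vdash\phi\\
\pi,i\Vdash\SH\phi &\Leftrightarrow& \tau,i\Vdash\phi\text{ for all }\tau\in A_{\pi[i]}\\
\pi,i\Vdash\WH\phi &\Leftrightarrow& \tau,i\Vdash\phi\text{ for all }\tau\in E_{\pi[i]}\\
\pi,i\Vdash\ST\phi &\Leftrightarrow& \tau,i\Vdash\phi\text{ for all }\tau\in A\\
\pi,i\Vdash\WT\phi &\Leftrightarrow& \tau,i\Vdash\phi\text{ for all }\tau\in E.
\end{array}
\]
A formula is \textbf{valid} if it is true for all $M$, $C$, $\pi\in A$, and $i$.
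\end{definition}

The date $\delta_n$ is true exactly at instant $n$.

\subsection{The semantics in terms of bundles}

The truth conditions mention only $A$, $E$, and $V$. As in \cite{JZ}, we may take these as primitive.

\begin{definition}[Bundles]
A \textbf{bundle} is a triple $B=(A,E,V)$, where $A$ is a nonempty set of infinite sequences with a common first term, $E\subseteq A$, $V$ assigns a set to each atom, and for all $\pi,\tau\in A$,
\begin{equation}\label{eq:tree}
\pi[i]=\tau[j]\quad\text{implies}\quad i=j\text{ and }\pi[k]=\tau[k]\text{ for all }k\le i. \tag{Tree}
\end{equation}
Truth in a bundle is given by the clauses of Definition \ref{def:truth}.
\end{definition}

\begin{fact}\label{fact:bundles}
A formula is valid if and only if it is true at every point $(\pi,i)$ of every bundle.
\end{fact}

\begin{proof}
A model and a context with $A\ne\emptyset$ yield a bundle. Indeed, $E\subseteq A$ because $\mathbb U\subseteq\mathbb D_0$. If $\pi[i]=\tau[j]$, then going from $r$ to $z$ and on along $\pi$ or along $\tau$ gives two paths to the same state. They coincide, which gives \eqref{eq:tree}.

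Conversely, let $(A,E,V)$ be a bundle. Let $W$ consist of the terms of its sequences, and let $r$ be their first term. Let $<$ consist of the pairs $(\pi[i],\pi[i+1])$ with $\pi\in A$, and restrict $V$ to $W$. The relation $<$ is serial. By \eqref{eq:tree}, $r$ has no predecessor and $\pi[i]$ is the only predecessor of $\pi[i+1]$, so this is a model. The context $(r,\{A,E\},\emptyset,\{A\})$ has a single level, whose intersection is $E$. It therefore accepts exactly $A$ and expects exactly $E$, also when $E=\emptyset$.
\end{proof}

\section{Comparison to related work}\label{sec:related}

The closest work is \cite{JZ}. Its completeness proof successively removes the temporal necessities, attaches each $\X$ to a historical necessity, and removes $\Y$. It then treats the remaining fragment by normal forms and induction on modal depth. None of these steps occurs below. Our soundness proof does follow \cite{JZ}: Fact \ref{fact:bundles} is a version of their simplified semantics, Fact \ref{fact:moment} is theirs, and Lemma \ref{lem:cut} merges their two model transformations.

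The general tools in our completeness proof are well known. For canonical models, see \cite[Section 4.2]{BRV}. Reading a whole run off one maximal consistent set, by stripping next-time operators, is done for example by Friedman and Halpern \cite{FH}. Bundled trees are studied by Burgess \cite{Burgess}. Treating moments as equivalence classes of points on linear histories is customary in Ockhamist logic \cite{Thomason,Zanardo}.

Names for times also appear in earlier completeness proofs for historical necessity. {\AA}qvist \cite{Aqvist} has constants for them, and von Kutschera \cite{Kutschera} relies on Gabbay's irreflexivity lemma. Here the dates serve this purpose.

What we add is the observation that these tools apply directly to the system of \cite{JZ}, and the treatment of expected timelines in Lemma \ref{lem:expected} that makes this possible.

\section{Axiomatization}\label{sec:ax}

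\begin{definition}[Moment formulas, instant formulas, $\Phi_{\mathtt{HX}}$, and $\Y$-depth]
\textbf{Moment formulas} $\mu$, \textbf{instant formulas} $\iota$, and the formulas $\eta$ of $\Phi_{\mathtt{HX}}$ are given by the following grammars, where $\phi\in\Phi$:
\begin{align*}
\mu&::=\bot\mid p\mid\neg\mu\mid(\mu\land\mu)\mid\Y\mu\mid\SH\phi\mid\WH\phi\mid\ST\phi\mid\WT\phi\\
\iota&::=\bot\mid\neg\iota\mid(\iota\land\iota)\mid\Y\iota\mid\ST\phi\mid\WT\phi\\
\eta&::=\bot\mid p\mid\neg\eta\mid(\eta\land\eta)\mid\SH\X\eta\mid\WH\X\eta .
\end{align*}
The \textbf{$\Y$-depth} $\yd(\phi)$ is the greatest number of nested occurrences of $\Y$ in $\phi$.
\end{definition}

\begin{definition}[The system of Ju and Zhou]\label{def:system}
Write $\mathrm K(O)$ for the schema $O(\phi\to\psi)\to(O\phi\to O\psi)$. The axioms, numbered as in \cite{JZ}, are:
\begin{enumerate}
\item All propositional tautologies.
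\item (a) $\mathrm K(\X)$;\quad (b) $\neg\X\neg\phi\to\X\phi$;\quad (c) $\X\phi\to\neg\X\neg\phi$.
\item (a) $\mathrm K(\Y)$;\quad (b) $\neg\Y\neg\phi\to\Y\phi$.
\item (a) $\phi\to\X\neg\Y\neg\phi$;\quad (b) $\phi\to\Y\neg\X\neg\phi$.
\item (a) $\mathrm K(\SH)$;\quad (b) $\SH(\mu\to\phi)\to(\mu\to\SH\phi)$;\quad (c) $\SH\phi\to\phi$.
\item (a) $\mathrm K(\WH)$;\quad (b) $\WH(\mu\to\phi)\to(\mu\to\WH\phi)$.
\item (a) $\SH\X\phi\leftrightarrow\SH\X\SH\phi$;\quad (b) $\WH\X\phi\leftrightarrow\WH\X\WH\phi$.
\item (a) $\SH\phi\to\WH\phi$;\quad (b) $\WH\X\mu\leftrightarrow\SH\X(\WP\X\top\to\mu)$.
\item (a) $\mathrm K(\ST)$;\quad (b) $\ST(\iota\to\phi)\to(\iota\to\ST\phi)$.
\item (a) $\mathrm K(\WT)$;\quad (b) $\WT(\iota\to\phi)\to(\iota\to\WT\phi)$.
\item The four schemas $O\Box\phi\leftrightarrow\Box O\phi$, where $O\in\{\X,\Y\}$ and $\Box\in\{\ST,\WT\}$.
\item (a) $\delta_n\to(\ST\phi\leftrightarrow\Y^n\SH\X^n\phi)$;\quad (b) $\delta_n\to(\WT\phi\leftrightarrow\Y^n\WH\X^n\phi)$.
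\end{enumerate}
The rules are modus ponens, necessitation for each of the six operators, and:
\begin{itemize}
\item the \textbf{depth rule}: from $(\delta_0\lor\dots\lor\delta_{n+1})\to\phi$ infer $\phi$, where $n=\yd(\phi)$;
\item the \textbf{root rule}: from $\Y\chi\to\eta$ infer $\eta$, where $\eta\in\Phi_{\mathtt{HX}}$.
\end{itemize}
\end{definition}

\begin{definition}[The core system]
The \textbf{core system} is obtained by omitting axioms 7a, 8a, 9, 10, and 11, necessitation for $\ST$ and $\WT$, and the root rule.
\end{definition}

\begin{theorem}[Soundness and completeness]\label{thm:main}
For every $\phi\in\Phi$, the following are equivalent:
\begin{enumerate}
\item $\phi$ is valid;
\item $\phi$ is derivable in the system of Definition \ref{def:system};
\item $\phi$ is derivable in the core system.
\end{enumerate}
\end{theorem}

The equivalence of (1) and (2) is the theorem of \cite{JZ}. Clearly (3) implies (2). Theorem \ref{thm:sound} leads from (2) to (1), and Theorem \ref{thm:complete} from (1) to (3).

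\section{Soundness}\label{sec:sound}

By Fact \ref{fact:bundles}, we can work with bundles. We need one fact for the axioms and one lemma for the special rules.

\begin{fact}\label{fact:moment}
In a bundle, the truth value of a moment formula at $(\pi,i)$ depends only on $\pi[i]$, and that of an instant formula depends only on $i$.
\end{fact}

\begin{proof}
By \eqref{eq:tree}, $\pi[i]$ determines $i$ and, when $i>0$, also $\pi[i-1]$. The clauses for atoms and historical necessities refer to $(\pi,i)$ only through $\pi[i]$ and $i$. Those for temporal necessities refer to it only through $i$. Both claims follow by induction on the respective grammars.
\end{proof}

\begin{definition}[Cuts]
Let $B=(A,E,V)$ be a bundle, let $w=\pi[c]$ with $\pi\in A$, and let $\emptyset\ne S\subseteq A$. For $\tau\in S$, put $\tau^*=(w,\tau[c+1],\tau[c+2],\dots)$. The \textbf{cut} of $B$ by $w$ and $S$ is
\[
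B^*=\bigl(\{\tau^*\mid\tau\in S\},\ \{\tau^*\mid\tau\in S\cap E\},\ V\bigr).
\]
\end{definition}

The cut inherits \eqref{eq:tree} from $B$, since $w$ occurs in members of $A$ only at position $c$. So it is a bundle.

\begin{lemma}[Cutting]\label{lem:cut}
For $\tau\in S$, we have $B,\tau,c+k\Vdash\phi$ if and only if $B^*,\tau^*,k\Vdash\phi$, in each of the following cases:
\begin{enumerate}
\item $S=A$ and $k>\yd(\phi)$;
\item $S=A_w$ and $\phi$ contains none of $\Y,\ST,\WT$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $\phi$, for all $\tau$ and $k$. The Boolean steps and the step for $\X$ are immediate.

In both cases, $\sigma^*[k]=\sigma[c+k]$ for all $\sigma\in S$, which settles the atoms. In both cases also $A_{\tau[c+k]}\subseteq S$; in case (2) this is by \eqref{eq:tree}. Hence $\sigma\mapsto\sigma^*$ maps the accepted (expected) timelines of $B$ through $\tau[c+k]$ onto those of $B^*$ through $\tau^*[k]$. This settles $\SH$ and $\WH$.

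The other operators arise only in case (1). There the map takes $A$ and $E$ onto the accepted and the expected timelines of $B^*$, which settles $\ST$ and $\WT$. For $\phi=\Y\psi$ we have $k-1>\yd(\psi)\ge0$, so both sides step back one instant and the inductive hypothesis applies.
\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
Every formula derivable in the system of Definition \ref{def:system} is valid.
\end{theorem}

\begin{proof}
Each operator is a universal quantifier over points of the same bundle. So tautologies, the K axioms, modus ponens, and necessitation are sound. For the other axioms, fix a point $(\pi,i)$ of a bundle. Let $D$ be $A$ for a strong necessity and $E$ for a weak one.
\begin{itemize}
\item \textbf{Axioms 2--4.} The operator $\X$ follows the successor function on $\mathbb N$, and $\Y$ follows its converse, which is a partial function.

\item \textbf{Axioms 5b, 6b, 9b, 10b.} By Fact \ref{fact:moment}, if $\mu$ or $\iota$ holds at $(\pi,i)$, it holds at all points over which the necessity in the axiom ranges.

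\item \textbf{Axioms 5c, 8a.} We have $\pi\in A_{\pi[i]}$ and $E\subseteq A$.

\item \textbf{Axiom 7.} By \eqref{eq:tree}, $D_{\pi[i]}$ is the union of the sets $D_{\tau[i+1]}$ with $\tau\in D_{\pi[i]}$. So both sides say that $\phi$ holds at $(\tau,i+1)$ for all $\tau\in D_{\pi[i]}$.

\item \textbf{Axiom 8b.} The formula $\WP\X\top$ holds at $(\tau,i+1)$ just when $E_{\tau[i+1]}\neq\emptyset$. So, by \eqref{eq:tree} and Fact \ref{fact:moment}, both sides say that $\mu$ holds at all states $\sigma[i+1]$ with $\sigma\in E_{\pi[i]}$.

\item \textbf{Axiom 11.} For $\X$, both sides say that $\phi$ holds at $(\tau,i+1)$ for all $\tau\in D$. For $\Y$, both are true if $i=0$, and otherwise both say the same about $(\tau,i-1)$.

\item \textbf{Axiom 12.} The antecedent gives $i=n$, and $D_{\pi[0]}=D$.

\item \textbf{The depth rule.} Let $\phi$ be false at $(\pi,i)$, and let $n=\yd(\phi)$. If $i\le n+1$, the premise is false there too. Otherwise apply Lemma \ref{lem:cut}(1) with $c=i-n-1$. Then $\phi$, and hence the premise, is false at $(\pi^*,n+1)$ in the cut.

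\item \textbf{The root rule.} Let $\eta\in\Phi_{\mathtt{HX}}$ be false at $(\pi,i)$. By Lemma \ref{lem:cut}(2) with $c=i$, it is false at $(\pi^*,0)$ in the cut, where $\Y\chi$ is true.\qedhere
\end{itemize}
\end{proof}

\section{Completeness}\label{sec:complete}

In this section, derivability $\vdash$ refers to the core system. We first arrange maximal consistent sets into a tree, then identify the expected ones, and finally prove the truth lemma.

A set of formulas is \textbf{consistent} if no finite conjunction of its members has a derivable negation. The letters $\Gamma,\Delta,\Lambda,\Sigma$ range over maximal consistent sets (MCSs). We use their usual propositional properties and Lindenbaum's lemma: every consistent set is included in an MCS. In particular, a formula is derivable just when it belongs to every MCS.

For $O\in\{\X,\Y,\SH,\WH\}$, put $\Gamma^O=\{\phi\mid O\phi\in\Gamma\}$. As in any normal modal logic,
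\begin{equation}\label{eq:box}
O\phi\in\Gamma\quad\Leftrightarrow\quad\phi\in\Delta\text{ for every MCS }\Delta\supseteq\Gamma^O. \tag{Box}
\end{equation}
Indeed, if the right side holds, then $\Gamma^O\cup\{\neg\phi\}$ is inconsistent. So $\vdash(\psi_1\land\dots\land\psi_n)\to\phi$ for some $\psi_j\in\Gamma^O$, and necessitation and $\mathrm K(O)$ give $O\phi\in\Gamma$. The converse is trivial.

\subsection{Timelines from maximal consistent sets}

\begin{definition}[Initial sets, successors, and moments]
An MCS is \textbf{initial} if it contains $\delta_0=\Y\bot$. For any MCS $\Gamma$, let $\Gamma_i=\{\phi\mid\X^i\phi\in\Gamma\}$, and let $m(\Gamma)$ be the set of moment formulas in $\Gamma$.
\end{definition}

\begin{lemma}[Moving in time]\label{lem:time}
Let $\Gamma$ be an MCS.
\begin{enumerate}
\item $\Gamma^\X$ is a non-initial MCS, and $(\Gamma^\X)^\Y=\Gamma$.
\item If $\Gamma$ is not initial, then $\Gamma^\Y$ is an MCS, and $(\Gamma^\Y)^\X=\Gamma$.
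\item $\delta_i\in\Gamma$ if and only if $\Gamma=\Delta_i$ for some initial $\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $O\in\{\X,\Y\}$, and let $\Lambda$ be an MCS. If $O\bot\in\Lambda$, then $\Lambda^O$ contains every formula, by \eqref{eq:box}. If $O\bot\notin\Lambda$, then $\Lambda^O$ is an MCS: it is consistent by \eqref{eq:box}, and it contains $\phi$ or $\neg\phi$ for each $\phi$, by axiom 2b or 3b.

(1) Since $\vdash\X\neg\bot$, axiom 2c gives $\X\bot\notin\Gamma$. So $\Gamma^\X$ is an MCS. For each $\phi\in\Gamma$, axiom 4a gives $\neg\Y\neg\phi\in\Gamma^\X$. Thus $(\Gamma^\X)^\Y$ omits $\neg\phi$ and, by axiom 3b, contains $\phi$. So $\Gamma^\X$ is not initial, and $(\Gamma^\X)^\Y$ is an MCS including $\Gamma$. By maximality it equals $\Gamma$.

(2) Here $\Gamma^\Y$ is an MCS, and so is $(\Gamma^\Y)^\X$ by (1). The latter includes $\Gamma$ by axioms 4b and 2b, and hence equals $\Gamma$.

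(3) We have $\Y'\psi\in\Gamma$ just when $\neg\psi\notin\Gamma^\Y$, that is, when $\Gamma$ is not initial and $\psi\in\Gamma^\Y$. By (1) and (2), this holds just when $\Gamma=\Lambda^\X$ for some MCS $\Lambda$ containing $\psi$. The claim follows by induction on $i$, since $\delta_{i+1}=\Y'\delta_i$ and $\Delta_{i+1}=(\Delta_i)^\X$.
\end{proof}

In particular, each $\Gamma_i$ is an MCS, and $(\Gamma_{i+1})^\Y=\Gamma_i$.

\begin{lemma}[A moment determines its past]\label{lem:past}
Let $\Gamma$ and $\Delta$ be initial. If $m(\Gamma_i)=m(\Delta_j)$, then $i=j$ and $m(\Gamma_k)=m(\Delta_k)$ for all $k\le i$.
\end{lemma}

\begin{proof}
We use induction on $i$. As $\delta_0$ is a moment formula, Lemma \ref{lem:time}(1) shows that $i=0$ just when $j=0$. Suppose $i,j>0$. If $\mu$ is a moment formula, then so is $\Y\mu$, and therefore
\[
\mu\in\Gamma_{i-1}\ \Leftrightarrow\ \Y\mu\in\Gamma_i\ \Leftrightarrow\ \Y\mu\in\Delta_j\ \Leftrightarrow\ \mu\in\Delta_{j-1}.
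\]
So $m(\Gamma_{i-1})=m(\Delta_{j-1})$, and the inductive hypothesis applies.
\end{proof}

\subsection{Expected sets}

\begin{definition}[Expected sets]
An MCS $\Gamma$ is \textbf{expected} if $\Gamma^{\WH}\subseteq\Gamma$, that is, if it contains $\WH\phi\to\phi$ for every $\phi$.
\end{definition}

\begin{lemma}[Historical necessities]\label{lem:hist}
For every MCS $\Gamma$ and formula $\phi$:
\begin{enumerate}
\item $\SH\phi\in\Gamma$ if and only if $\phi\in\Delta$ for every MCS $\Delta$ with $m(\Delta)=m(\Gamma)$;
\item $\WH\phi\in\Gamma$ if and only if $\phi\in\Delta$ for every expected $\Delta$ with $m(\Delta)=m(\Gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Box\in\{\SH,\WH\}$. We claim that
\[
\Gamma^\Box\subseteq\Delta\quad\Leftrightarrow\quad m(\Delta)=m(\Gamma)\text{ and }\Delta^\Box\subseteq\Delta .
\]
From $\vdash\Box(\mu\to\mu)$ and axiom 5b or 6b we get $\vdash\mu\to\Box\mu$ for each moment formula $\mu$. So $\Gamma^\Box\subseteq\Delta$ implies $m(\Gamma)\subseteq m(\Delta)$. This inclusion is an equality, because moment formulas are closed under negation. Further, $m(\Gamma)=m(\Delta)$ implies $\Gamma^\Box=\Delta^\Box$, because each $\Box\psi$ is a moment formula. These two implications give the claim.

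The condition $\Delta^\Box\subseteq\Delta$ always holds for $\SH$, by axiom 5c. For $\WH$ it says that $\Delta$ is expected. Now apply \eqref{eq:box}.
\end{proof}

\begin{lemma}[Being expected does not depend on time]\label{lem:expected}
An MCS $\Gamma$ is expected if and only if $\Gamma^\X$ is expected.
\end{lemma}

\begin{proof}
Assume $\Gamma$ is expected, and let $\theta$ be any formula of the form $\WH\phi\to\phi$. Every expected MCS contains $\theta$. By Lemma \ref{lem:hist}(2), every MCS contains $\WH\theta$, so $\vdash\WH\theta$. Necessitation gives $\vdash\WH\X\WH\theta$, and axiom 7b gives $\vdash\WH\X\theta$. As $\Gamma$ is expected, $\X\theta\in\Gamma$, that is, $\theta\in\Gamma^\X$. So $\Gamma^\X$ is expected.

Assume $\Gamma^\X$ is expected, and let $\WH\phi\in\Gamma$. By Lemma \ref{lem:time}(1), every MCS containing $\phi$ contains $\X\Y\phi$. So $\WH\X\Y\phi\in\Gamma$ by \eqref{eq:box}, and $\WH\X\WH\Y\phi\in\Gamma$ by axiom 7b. Since $\WH\Y\phi$ is a moment formula, axioms 8b and 5c give
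\[
(\WP\X\top\to\WH\Y\phi)\in\Gamma^\X .
\]
The set $\Gamma^\X$ is expected and contains the derivable formula $\X\top$, so it cannot contain $\WH\neg\X\top$. Hence it contains $\WP\X\top$, and therefore $\WH\Y\phi$. Being expected, it contains $\Y\phi$. By Lemma \ref{lem:time}(1), $\phi\in\Gamma$. So $\Gamma$ is expected.
\end{proof}

\subsection{The canonical bundle}

\begin{definition}[Canonical bundle]
Fix an initial MCS $\Sigma$, and put
\[
\mathcal A=\{\Gamma\mid m(\Gamma)=m(\Sigma)\},\qquad
\mathcal E=\{\Gamma\in\mathcal A\mid\Gamma\text{ is expected}\}.
\]
For $\Gamma\in\mathcal A$, let $\pi_\Gamma=(m(\Gamma_0),m(\Gamma_1),\dots)$. The \textbf{canonical bundle} of $\Sigma$ is $(A,E,V)$, where
\[
A=\{\pi_\Gamma\mid\Gamma\in\mathcal A\},\qquad
E=\{\pi_\Gamma\mid\Gamma\in\mathcal E\},\qquad
V(p)=\{m(\Lambda)\mid p\in\Lambda\}.
\]
\end{definition}

This is a bundle. We have $\Sigma\in\mathcal A$, and all the sequences start with $m(\Sigma)$. Every member of $\mathcal A$ contains the moment formula $\delta_0$, so Lemma \ref{lem:past} gives \eqref{eq:tree}.

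\begin{lemma}[Truth lemma]\label{lem:truth}
For all $\phi\in\Phi$, $\Gamma\in\mathcal A$, and $i\in\mathbb N$, we have $\pi_\Gamma,i\Vdash\phi$ if and only if $\phi\in\Gamma_i$.
\end{lemma}

\begin{proof}
We use induction on $\phi$, for all $\Gamma$ and $i$. The atomic case holds because atoms are moment formulas. The Boolean cases and the case of $\X$ are immediate. For $\phi=\Y\psi$ and $i=0$, both sides hold, as $\Gamma$ is initial. For $\phi=\Y\psi$ and $i>0$, use $(\Gamma_i)^\Y=\Gamma_{i-1}$.

For the necessities, let $(H,T,\mathcal D)$ be either $(\SH,\ST,\mathcal A)$ or $(\WH,\WT,\mathcal E)$. Note that $\delta_i\in\Gamma_i$, by Lemma \ref{lem:time}(3).

\medskip
\noindent\textbf{Case $\phi=H\psi$.} By the inductive hypothesis,
\[
\pi_\Gamma,i\Vdash H\psi\quad\Leftrightarrow\quad\psi\in\Delta_i\text{ for all }\Delta\in\mathcal D\text{ with }m(\Delta_i)=m(\Gamma_i).
\]
Let $\Lambda$ be any MCS with $m(\Lambda)=m(\Gamma_i)$. It contains the moment formula $\delta_i$. By Lemma \ref{lem:time}(3), $\Lambda=\Delta_i$ for some initial $\Delta$, and $\Delta\in\mathcal A$ by Lemma \ref{lem:past}. Moreover, by Lemma \ref{lem:expected}, a member $\Delta$ of $\mathcal A$ lies in $\mathcal E$ just when $\Delta_i$ is expected.

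So for $\mathcal D=\mathcal A$, the sets $\Delta_i$ in the display are exactly the MCSs $\Lambda$ with $m(\Lambda)=m(\Gamma_i)$. For $\mathcal D=\mathcal E$, they are exactly the expected ones among these. By Lemma \ref{lem:hist}, the right side is equivalent to $H\psi\in\Gamma_i$.

\medskip
\noindent\textbf{Case $\phi=T\psi$.} We have
\begin{align*}
T\psi\in\Gamma_i
&\ \Leftrightarrow\ \Y^iH\X^i\psi\in\Gamma_i &&\text{(axiom 12)}\\
&\ \Leftrightarrow\ H\X^i\psi\in\Gamma &&\text{(Lemma \ref{lem:time}(1))}\\
&\ \Leftrightarrow\ \psi\in\Delta_i\text{ for all }\Delta\in\mathcal D &&\text{(Lemma \ref{lem:hist})}\\
&\ \Leftrightarrow\ \pi_\Gamma,i\Vdash T\psi &&\text{(inductive hypothesis).}
\end{align*}
This completes the induction.
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
Every valid formula of $\Phi$ is derivable in the core system.
\end{theorem}

\begin{proof}
Assume $\nvdash\phi$, and let $n=\yd(\phi)$. By the depth rule, $\nvdash(\delta_0\lor\dots\lor\delta_{n+1})\to\phi$. So some MCS contains $\neg\phi$ and a date $\delta_k$. By Lemma \ref{lem:time}(3), this MCS is $\Sigma_k$ for an initial $\Sigma$. By Lemma \ref{lem:truth}, $\phi$ is false at $(\pi_\Sigma,k)$ in the canonical bundle of $\Sigma$. By Fact \ref{fact:bundles}, $\phi$ is not valid.
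\end{proof}

\paragraph{Remarks}
The tree built from the canonical bundle may have branches other than the $\pi_\Gamma$. They do no harm, because the context in Fact \ref{fact:bundles} does not accept them.

The argument also covers infinite sets of formulas: a set $\Theta$ is satisfiable if and only if $\Theta\cup\{\delta_k\}$ is consistent for some $k$. One direction is soundness. For the other, extend $\Theta\cup\{\delta_k\}$ to an MCS and proceed as above. The date cannot be omitted. Every finite subset of $\{\neg\delta_k\mid k\in\mathbb N\}$ is satisfiable, so this set is consistent, but it is true at no instant.

\section{Concluding remarks}\label{sec:end}

We have reproved the theorem of Ju and Zhou by a canonical model, and shown that the core system already derives all valid formulas. The proof also shows what each part of that system does. Axioms 2--4 turn maximal consistent sets into timelines, and axioms 5 and 6 group them into moments. Axioms 7b and 8b make being expected a property of whole timelines. Axiom 12 refers the temporal necessities to the root, and the depth rule, used once, supplies a root.

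Conditional necessities, which \cite{JZ} proposes for further study, are not treated here. They would depend on the priority order of a context, which bundles do not retain.

\end{document}
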